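\documentclass[DIV=12,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathtools}
\setkomafont{disposition}{\normalcolor\bfseries\rmfamily}
\title{On the limits of scalar tests\\ for $\mathbf{L}^{\boldsymbol{p}}$-admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ll}{\mathrm{L}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
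\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\spr}[2]{\langle}{\rangle}{#1,#2}
\AtBeginDocument{\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}}

\begin{document}
\maketitle
\vspace{-2em}
\begin{abstract}
\noindent We study what is lost when $\Ll^p$-admissibility is tested on one input direction at a time, for exponentially stable normal semigroups and Hilbert input spaces. If $1<p<2$ and the spectrum lies in a region $\abs{\Im z}\le C\abs{\Re z}^\gamma$, $\gamma\geq1$, the test yields $\Ll^s$-admissibility for $s'=2+(p'-2)/\gamma$. This exponent is optimal for $\gamma>1$ under a density condition on the spectrum, which the linearized KdV--Burgers equation satisfies. For damped transport on the circle there is a control operator that passes the test for every $p>1$ and is $\Ll^p$-admissible for no $p<2$. With $d$ inputs and any $p\in(1,\infty)\setminus\{2\}$, the test can underestimate the admissibility constant by a factor of order $\sqrt d$, which is the largest possible order. For $p>2$ this happens for every unbounded self-adjoint generator.
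\end{abstract}

\noindent\textbf{Keywords:} admissible operator, weak admissibility, normal semigroup, Laplace--Carleson embedding, $\Lambda(p)$-set.

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 93B28, 93C25, 47D06, 42A45.

\section{Introduction}
\subsection{Admissibility and weak admissibility}
Most explicit criteria for $\Ll^p$-admissibility of the control operator in a system
\[
  \dot x(t)=Ax(t)+Bu(t),\qquad t>0,
\]
concern scalar inputs. If the input space $U$ is large, one can still apply them to each input element $Bv$, $v\in U$. This note is about how much information such a scalar test gives on $B$.

Throughout, the state space $X$ and the input spaces $U$ and $V$ are complex Hilbert spaces, and $A$ is a normal operator on $X$ with
\begin{equation}\label{eq:standing}
  \Sigma\coloneqq\sigma(-A)\subset\{z\in\C:\Re z\ge1\}.
\end{equation}
If $E$ is the spectral measure of $-A$, the semigroup generated by $A$ is $T(t)=\int_\Sigma\e^{-tz}\dd E(z)$, and $\norm{T(t)}\le\e^{-t}$. We write $X_{-1}$ for the completion of $X$ in the norm $\norm{(I-A)^{-1}x}$ and keep the symbols $T$ and $E$ for the extensions to $X_{-1}$. For a bounded Borel set $Q$, the projection $E(Q)$ is bounded from $X_{-1}$ to $X$. We put $\norm{x}_X=\infty$ for $x\in X_{-1}\setminus X$, so that always $\norm{x}_X=\sup_Q\norm{E(Q)x}_X$, the supremum being over bounded $Q$. The H\"older conjugate of $p$ is $p'$.

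\begin{definition}
Let $1\le p<\infty$ and $B\in\LL(U,X_{-1})$. For $u\in\Ll^p([0,\infty),U)$ let $\Phi_Bu\coloneqq\int_0^\infty T(t)Bu(t)\dd t\in X_{-1}$, and set
\[
  \kappa_p(B)\coloneqq\sup_{\norm{u}_{\Ll^p}\le1}\norm{\Phi_Bu}_X,\qquad
  w_p(B)\coloneqq\sup_{\norm{v}_U\le1}\kappa_p(Bv),
\]
where $Bv$ is regarded as an element of $\LL(\C,X_{-1})$. We call $B$ \emph{$p$-admissible} if $\kappa_p(B)<\infty$ and \emph{weakly $p$-admissible} if $w_p(B)<\infty$.
\end{definition}

\begin{remark}
Two comments on this setting are in order.
\begin{enumerate}
\item Every normal generator satisfies \eqref{eq:standing} after a shift. Shifts do not affect finite-time admissibility, and under \eqref{eq:standing} finite-time and infinite-time admissibility agree.
\item Clearly $w_p(B)\le\kappa_p(B)$. By the uniform boundedness principle, $w_p(B)$ is finite as soon as each $Bv$ is $p$-admissible.
\end{enumerate}
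\end{remark}

\subsection{Earlier work on scalar tests}
For $p=2$, the question whether weak admissibility implies admissibility goes back to Weiss \cite{Weiss}. Hansen and Weiss \cite{HW} obtained a positive answer for diagonal semigroups that are analytic or invertible. Counterexamples were given by Jacob, Partington and Pott \cite{JPP02} using the shift semigroup, and by Zwart, Jacob and Staffans \cite{ZJS} using an analytic semigroup. For normal semigroups, $2$-admissibility is a Carleson embedding with an operator-valued measure. Nazarov, Treil and Volberg \cite{NTV} showed that scalar testing fails for such embeddings, and Nazarov, Pisier, Treil and Volberg \cite{NPTV} showed that the loss is logarithmic in the dimension.

For $p\neq2$ and scalar inputs, criteria in terms of Laplace--Carleson embeddings are due to Jacob, Partington and Pott \cite{JPP13,JPP14}, among others; see also Jacob, Partington, Pott, Rydhe and Schwenninger \cite{JPPRS}. Our starting point is the article \cite{PS} by Preu\ss ler and Schwenninger, who raise the problem of using these criteria for infinite-dimensional input spaces. They prove that weak $p$-admissibility implies $p$-admissibility whenever $A$ has the $p$-Weiss property, that is, whenever the condition $\sup_{\Re\lambda>0}(\Re\lambda)^{1/p}\norm{(\lambda-A)^{-1}B}<\infty$ characterizes $p$-admissibility \cite[Theorem~5.2]{PS}. This applies to self-adjoint generators and $p\le2$ \cite[Proposition~5.4]{PS}; see Haak and Kunstmann \cite{HK} for the $p$-Weiss property of analytic semigroups in general. They also show that the Dirichlet Laplacian on an interval lacks the $4$-Weiss property \cite[Example~5.6]{PS}.

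That example has a single input. It shows that the hypothesis of \cite[Theorem~5.2]{PS} can fail, but leaves open whether the conclusion does. If it does, one would still like to know whether the scalar test locates the threshold in $p$ correctly, and whether it gives a good estimate for finitely many inputs. We are not aware of earlier answers to these questions for normal semigroups and $p\ne2$.

\subsection{Aims}
We answer these questions with upper bounds and matching examples.
\begin{enumerate}[label=(\roman*)]
\item \emph{The exponent.} Let $1<p<2$ and $1\le\gamma<\infty$, and define $p_\gamma\in[p,2)$ by
\begin{equation}\label{eq:pgamma}
  p_\gamma'-2=\frac{p'-2}{\gamma}.
\end{equation}
If $\abs{\Im z}\le C(\Re z)^\gamma$ on $\Sigma$, then weak $p$-admissibility implies $p_\gamma$-admissibility (Theorem~\ref{thm:upper}). If $\gamma>1$ and $\Sigma$ is $\gamma$-thick in the sense of Definition~\ref{def:thick}, it implies $s$-admissibility for no $s<p_\gamma$ (Theorem~\ref{thm:lower}). For the linearized KdV--Burgers equation the optimal exponent is $(4p-2)/(p+1)$. For damped transport on the circle, the scalar test can place the threshold at $1$ when it is in fact $2$.

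\item \emph{The constant.} If $\dim U=d$, then $\kappa_p(B)\le2\sqrt d\,w_p(B)$. The order $\sqrt d$ is attained for $1<p<2$ if $\Sigma$ is $1$-thick, and for $2<p<\infty$ if $\Re\Sigma$ is unbounded (Theorem~\ref{thm:HS}). Thus the logarithmic loss at $p=2$ is exceptional among $p\in(1,\infty)$.

\item \emph{Validity of the test.} For $2<p<\infty$, weak $p$-admissibility implies $p$-admissibility for all Hilbert input spaces if and only if $\Re\Sigma$ is bounded (Corollary~\ref{cor:valid}). So the conclusion of \cite[Theorem~5.2]{PS} is false for the heat equation in this range. For $1<p<2$ the implication holds if $\Sigma$ lies in a sector, but it can fail in any region that opens faster than linearly (Example~\ref{ex:sector}).
\end{enumerate}

Section~\ref{sec:reduction} reduces the problem on a vertical strip to one about Fourier series. The examples for (i) use Bourgain's $\Lambda(p)$-sets \cite{Bourgain}. Those for (ii) with $p<2$ come from a two-point inequality, tensorized in the manner of Bonami \cite{Bonami} and Beckner \cite{Beckner}. The case $p>2$ is simpler. It combines the mechanism of the scalar criterion \cite[Theorem~3.5]{JPP14} with the fact that summing operators between Hilbert spaces are Hilbert--Schmidt \cite{Pel}, and we give a direct proof.

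\section{Reduction to Fourier series}\label{sec:reduction}
\subsection{General facts}
For $J\in\LL(V,U)$, let $\norm{J}_\HS\in[0,\infty]$ be the Hilbert--Schmidt norm. Its square is the supremum of $\sum_i\norm{J^*f_i}^2$ over finite orthonormal systems $(f_i)$ in $U$.

\begin{lemma}\label{lem:basic}
Let $1\le p\le s<\infty$, $B\in\LL(U,X_{-1})$ and let $J\in\LL(V,U)$ be Hilbert--Schmidt.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\kappa_s(B)\le2\kappa_p(B)$ and $w_s(B)\le2w_p(B)$.
\item $\norm{B}_{\LL(U,X_{-1})}\le w_p(B)$.
\item If $w_p(B)<\infty$, then $\kappa_p(BJ)\le2\norm{J}_\HS\,w_p(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), split $[0,\infty)$ into unit intervals, apply H\"older's inequality on each, and use $\sum_{m\ge0}\e^{-m}\le2$. For (b), use the input $\e^{-t}v$.

In (c) we may replace $B$ by $E(Q)B$ with $Q$ bounded, and so assume $B\in\LL(U,X)$. Let $\norm{x}\le1$ and $F(t)=B^*T(t)^*x$. By duality, $\norm{\spr{F}{v}}_{\Ll^{p'}}\le w_p(B)\norm{v}$ for $v\in U$, and we have to estimate $\norm{J^*F}_{\Ll^{p'}}$. Let $\xi$ be a centered complex Gaussian vector in $U$ with covariance $JJ^*$. Then $\mathbb E\abs{\spr{F(t)}{\xi}}=\frac{\sqrt\pi}{2}\norm{J^*F(t)}$, and Minkowski's inequality gives
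\[
  \norm{J^*F}_{\Ll^{p'}}\le\tfrac{2}{\sqrt\pi}\,w_p(B)\,\mathbb E\norm{\xi}\le2w_p(B)\norm{J}_\HS.\qedhere
\]
\end{proof}

The next lemma turns a sequence of increasingly bad bounded control operators into a single counterexample.

\begin{lemma}\label{lem:baire}
Let $\mathcal P\subset(1,\infty)$ be nonempty and at most countable, let $J\in\LL(V,U)$, and let $(s_m)$ be a sequence in $[1,\infty)$. Assume that
\[
  \sup\{\kappa_{s_m}(BJ):B\in\LL(U,X),\ w_p(B)\le1\}=\infty\qquad\text{for all }m\text{ and all }p\in\mathcal P.
\]
Then there is $B\in\LL(U,X_{-1})$ with $w_p(B)<\infty$ for all $p\in\mathcal P$ and $\kappa_{s_m}(BJ)=\infty$ for all $m$.
\end{lemma}
\begin{proof}
For bounded $Q$, the seminorm $B\mapsto\norm{E(Q)\Phi_Bu}_X$ is continuous on $\LL(U,X_{-1})$. Hence $w_p$ and $B\mapsto\kappa_s(BJ)$ are lower semicontinuous there. Together with Lemma~\ref{lem:basic}(b), this shows that
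\[
  \mathcal W\coloneqq\{B:w_p(B)<\infty\text{ for all }p\in\mathcal P\}\supset\LL(U,X)
\]
is a Fr\'echet space in which the absolutely convex sets $\{B:\kappa_{s_m}(BJ)\le n\}$ are closed. If one of them had an interior point, it would be a neighborhood of $0$. By Lemma~\ref{lem:basic}(a) it would then contain a set $\{B\in\mathcal W:w_p(B)\le\delta\}$ with $p\in\mathcal P$ and $\delta>0$, contrary to the assumption. By Baire's theorem these sets do not cover $\mathcal W$.
\end{proof}

\subsection{Systems with spectrum in one strip}
As in \cite{JPP13,JPPRS}, we cut the half-plane into dyadic strips. For integers $j\ge0$ and $k$ put
\begin{gather*}
  Q_{j,k}\coloneqq\{z:2^j\le\Re z<2^{j+1},\ k2^j\le\Im z<(k+1)2^j\},\\
  P_j\coloneqq E\Bigl(\,\bigcup_{k}Q_{j,k}\Bigr),\qquad
  K_j\coloneqq\{k\in\Z:\Sigma\cap Q_{j,k}\ne\emptyset\}.
\end{gather*}
The circle $\TT=\R/2\pi\Z$ carries normalized Lebesgue measure. We write $a\simeq b$ if each of $a$, $b$ is bounded by an absolute constant times the other.

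\begin{lemma}\label{lem:discrete}
Let $r>0$ and $\zeta_k=r\bigl(\frac32+\I(k+\frac12)\bigr)$. Let $(Q_k)_{k\in\Z}$ be disjoint Borel sets with $\abs{z-\zeta_k}\le r$ on $Q_k$, and let $B\in\LL(U,X_{-1})$ satisfy $B=E(\bigcup_kQ_k)B$. For $1\le p<\infty$ let $D_p\in[0,\infty]$ be the best constant in
\[
  \Bigl(\sum_k\norm{E(Q_k)B\hat f(k)}_X^2\Bigr)^{1/2}\le D_p\norm{f}_{\Ll^p(\TT,U)}.
\]
Then $\kappa_p(B)\simeq r^{-1/p'}D_p$.
\end{lemma}
\begin{proof}
Both quantities are suprema of the corresponding ones for finitely many $Q_k$, so assume that only finitely many $Q_k$ are nonempty. We work on the range of $E(\bigcup_kQ_k)$. Replacing $A$ by $A/r$ multiplies $\kappa_p(B)$ by $r^{1/p'}$, so we may take $r=1$. Then $\norm{T(t)}\le\e^{-t/2}$, and therefore $\kappa_p(B)$ is comparable to the best constant for inputs supported in $[0,2\pi]$.

Put $S(t)=\sum_k\e^{-t\zeta_k}E(Q_k)$ and $Z=\sum_k(A+\zeta_k)E(Q_k)$. Then $\norm{Z}\le1$ and $T(t)=\e^{tZ}S(t)$, so that
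\[
  \int_0^{2\pi}T(t)Bu(t)\dd t=\sum_{n=0}^\infty\frac{Z^n}{n!}\int_0^{2\pi}S(t)B\,t^nu(t)\dd t.
\]
The same identity holds with $S$ and $T$ interchanged and $Z$ replaced by $-Z$. Hence the admissibility constants of $B$ on $[0,2\pi]$ for $S$ and for $T$ differ by a factor of at most $\e^{2\pi}$. Finally, with $f(t)=\e^{-(3+\I)t/2}u(t)$ we have $\norm{f}_{\Ll^p(\TT,U)}\simeq\norm{u}_{\Ll^p([0,2\pi],U)}$ and
\[
  \int_0^{2\pi}S(t)Bu(t)\dd t=2\pi\sum_kE(Q_k)B\hat f(k),
\]
where the summands are orthogonal.
\end{proof}

For a finite family $c=(c_k)_{k\in K}$, $K\subset\Z$, in a Hilbert space, define
\[
  M_q(c)\coloneqq\sup\Bigl\{\norm[\Big]{\sum_{k\in K}x_kc_k\e^{\I kt}}_{\Ll^q(\TT)}:x\in\C^K,\ \norm{x}_{\ell^2}\le1\Bigr\}.
\]

\begin{lemma}\label{lem:transfer}
Let $K\subset K_j$ be finite and let $c=(c_k)_{k\in K}$ be a family in $U$. There is $B\in\LL(U,X)$ such that, for all $1<p<\infty$ and $J\in\LL(V,U)$,
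\[
  \kappa_p(BJ)\simeq2^{-j/p'}M_{p'}(J^*c),\qquad
  w_p(B)\simeq2^{-j/p'}\sup_{\norm v\le1}M_{p'}(\spr{c}{v}).
\]
\end{lemma}
\begin{proof}
For $k\in K$ choose disjoint open discs $Q_k$ of radius less than $2^j/4$ centered at points of $\Sigma\cap Q_{j,k}$. They satisfy the hypothesis of Lemma~\ref{lem:discrete} with $r=2^j$, and $E(Q_k)\ne0$. Choose unit vectors $e_k\in E(Q_k)X$ and let $B=\sum_k\spr{\,\cdot\,}{c_k}e_k$. For $f\in\Ll^p(\TT,V)$ we have $\norm{E(Q_k)BJ\hat f(k)}=\abs{\spr{\hat f(k)}{J^*c_k}}$ and
\[
  \sum_k\overline{x_k}\,\spr{\hat f(k)}{J^*c_k}=\int_\TT\spr[\Big]{f(t)}{\sum_kx_kJ^*c_k\e^{\I kt}}\dd t.
\]
So the constant $D_p$ of $BJ$ is $M_{p'}(J^*c)$. The second formula follows by taking $V=\C$.
\end{proof}

\section{The loss in the exponent}
\subsection{What weak admissibility implies}
\begin{lemma}\label{lem:strip}
Let $1<p<\infty$, let $B$ be weakly $p$-admissible, and let $j\ge0$.
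\begin{enumerate}[label=\textup{(\alph*)}]
\item For $2\le s<\infty$ we have $\kappa_s(P_jB)\le C\,2^{j(1/p'-1/s')}w_p(B)$ with an absolute constant $C$.
\item If $\abs z\le R$ on $\Sigma\cap\bigcup_kQ_{j,k}$, where $R>0$, then $\kappa_1(P_jB)\le4R^{1/p'}w_p(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=2^j$, $\norm v\le1$ and $\lambda=r-\I kr$. The input $\e^{-\lambda t}v$ has $\Ll^p$-norm at most $r^{-1/p}$, and $\Phi_B$ maps it to $\int(\lambda+z)^{-1}\dd E(z)Bv$. Since $\abs{\lambda+z}\le4r$ on $Q_{j,k}$,
\[
  \norm{E(Q_{j,k})B}_{\LL(U,X)}\le4r^{1/p'}w_p(B).
\]
Apply Lemma~\ref{lem:discrete} to $P_jB$ with $Q_k=Q_{j,k}$. Parseval's identity in $\Ll^2(\TT,U)$ gives $D_s\le D_2\le4r^{1/p'}w_p(B)$, which proves (a).

For (b), use the input $\mathbf 1_{[0,1/R]}\,v$, of norm at most $R^{-1/p}$. If $0<\abs z\le R$, the power series of the exponential gives $\abs{(1-\e^{-z/R})/z}\ge(3-\e)/R\ge1/(4R)$. Hence
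\[
  \kappa_1(P_jB)\le\norm{P_jB}_{\LL(U,X)}\le4R^{1/p'}w_p(B).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1<p<\infty$ and let $B\in\LL(U,X_{-1})$ be weakly $p$-admissible.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $p<2$, then $B$ is $2$-admissible. If $p\ge2$, then $B$ is $s$-admissible for all $s\in(p,\infty)$.
\item If $p<2$ and $\abs{\Im z}\le C_0(\Re z)^\gamma$ on $\Sigma$ for some $\gamma\in[1,\infty)$, then $B$ is $p_\gamma$-admissible, with $p_\gamma$ as in \eqref{eq:pgamma}. Moreover $\kappa_{p_\gamma}(B)\le C(p,\gamma,C_0)\,w_p(B)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases of (a), the bounds in Lemma~\ref{lem:strip}(a) are summable in $j$.

For (b), write $q=p'$. Let $\ell^a_s(X)$ be the space of sequences $(x_j)_{j\ge0}$ in $X$ with $(2^{ja}\norm{x_j})_j\in\ell^s$. In Lemma~\ref{lem:strip}(b) we can take $R=(1+C_0)2^{(j+1)\gamma}$. Thus the map $u\mapsto(P_j\Phi_Bu)_j$ is bounded, with norms at most $C(\gamma,C_0)w_p(B)$, as a map
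\[
  \Ll^1([0,\infty),U)\to\ell^{a_0}_\infty(X)\quad\text{and}\quad\Ll^2([0,\infty),U)\to\ell^{a_1}_\infty(X),\qquad a_0=-\frac\gamma q,\quad a_1=\frac12-\frac1q.
\]
Note that $a_0<0<a_1$. For $\eta=2\gamma/(2\gamma+q-2)$ and $s=p_\gamma$ we have
\[
  (1-\eta)a_0+\eta a_1=0,\qquad \frac1s=(1-\eta)+\frac\eta2.
\]
The real interpolation spaces are therefore $(\Ll^1(U),\Ll^2(U))_{\eta,s}=\Ll^s(U)$ and, as $a_0\ne a_1$, $(\ell^{a_0}_\infty(X),\ell^{a_1}_\infty(X))_{\eta,s}=\ell^0_s(X)$; see \cite[Sections~1.18.2 and~1.18.4]{Triebel}. Since $s\le2$,
\[
  \norm{\Phi_Bu}_X\le\Bigl(\sum_j\norm{P_j\Phi_Bu}_X^s\Bigr)^{1/s}\le C(p,\gamma,C_0)\,w_p(B)\norm{u}_{\Ll^s}.\qedhere
\]
\end{proof}

For $\gamma=1$ the spectrum lies in a sector and $p_1=p$. This case also follows from \cite{HK} and \cite[Theorem~5.2]{PS}.

\subsection{Optimality}
The region $\abs{\Im z}\le C_0(\Re z)^\gamma$ meets about $2^{(\gamma-1)j}$ of the squares $Q_{j,k}$. The following condition asks that $\Sigma$ meet a fixed proportion of that many consecutive squares.

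\begin{definition}\label{def:thick}
Let $\gamma\ge1$. We call $\Sigma$ \emph{$\gamma$-thick} if there are $\theta>0$, integers $j_n\ge0$ and finite intervals $I_n\subset\Z$ such that
\[
  \abs{I_n}\to\infty,\qquad\abs{I_n}\ge\theta\,2^{(\gamma-1)j_n},\qquad\abs{K_{j_n}\cap I_n}\ge\theta\abs{I_n}.
\]
The $j_n$ need not be distinct.
\end{definition}

We need the following result of Bourgain.

\begin{theorem}[{\cite[Theorem~1]{Bourgain}}]\label{thm:bourgain}
Let $2<\rho<\infty$. Let $\varphi_0,\dots,\varphi_{N-1}$ be orthogonal functions on a probability space, bounded by $1$ in modulus. There is a set $S$ of indices with $\abs S\ge N^{2/\rho}$ such that
\[
  \norm[\Big]{\sum_{m\in S}a_m\varphi_m}_{\Ll^\rho}\le C_\rho\norm{a}_{\ell^2}\qquad\text{for all }a\in\C^S,
\]
where $C_\rho$ depends only on $\rho$.
\end{theorem}

The example below has a peak at each point of such a set $S$. Different peaks point in orthogonal directions, and the $\Ll^\rho$ estimate limits what any single direction can see.

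\begin{proposition}\label{prop:bourgain}
Let $2<q<\infty$. Let $K$ be a subset of an interval of $N$ integers, with $\abs K\ge\theta N>0$. There is a family $c=(c_k)_{k\in K}$ in $\ell^2$ such that
\[
  \sup_{\norm v\le1}M_q(\spr cv)\le C(q)N^{\frac12-\frac1q}
  \quad\text{and}\quad
  M_\sigma(c)\ge\tfrac14\sqrt\theta\,N^{\frac12-\frac{2}{q\sigma}}\quad(2\le\sigma<\infty).
\]
\end{proposition}
\begin{proof}
Translating $K$ changes none of these quantities, so let $K\subset\{0,\dots,N-1\}$. Define $\rho$ by $1/\rho=1/2-1/q$. Apply Theorem~\ref{thm:bourgain} to $\varphi_m(k)=\e^{-2\pi\I km/N}$ on $\{0,\dots,N-1\}$ with the uniform distribution. This gives $S$ with $\abs S\ge N^{1-2/q}$, and we put
\[
  c_k\coloneqq(\varphi_m(k))_{m\in S}\in\ell^2(S)\subset\ell^2.
\]
Since $1/q'=1/\rho+1/2$, the Hausdorff--Young and H\"older inequalities give
\[
  M_q(\spr cv)\le\Bigl(\sum_{k\in K}\abs{\spr{c_k}{v}}^\rho\Bigr)^{1/\rho}\le C_\rho N^{1/\rho}\norm v.
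\]

For the lower bound take $x_k=\abs K^{-1/2}$. The coordinate of $\sum_kx_kc_k\e^{\I kt}$ with index $m\in S$ is
\[
  \abs K^{-1/2}\sum_{k\in K}\e^{\I k(t-2\pi m/N)}.
\]
As $\cos1>1/2$, its real part is at least $\frac12\abs K^{1/2}$ on the arc $\abs{t-2\pi m/N}\le1/N$. These $\abs S$ arcs are disjoint and each has measure $1/(\pi N)$. Therefore
\[
  M_\sigma(c)\ge\frac12(\theta N)^{1/2}\Bigl(\frac{\abs S}{\pi N}\Bigr)^{1/\sigma}\ge\frac14\sqrt\theta\,N^{\frac12-\frac2{q\sigma}}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $U=\ell^2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $1<p<2$ and let $\Sigma$ be $\gamma$-thick for some $\gamma>1$. Then there is a weakly $p$-admissible $B\in\LL(U,X_{-1})$ that is $s$-admissible for no $s<p_\gamma$.
\item If $\Sigma$ is $\gamma$-thick for every $\gamma>1$, then there is $B\in\LL(U,X_{-1})$ that is weakly $p$-admissible for every $p\in(1,\infty)$ and $s$-admissible for no $s<2$.
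\end{enumerate}
\end{theorem}
\begin{proof}
Under the assumptions of (a), we claim that
\begin{equation}\label{eq:unbounded}
  \sup\{\kappa_s(B):B\in\LL(U,X),\ w_p(B)\le1\}=\infty\qquad(1\le s<p_\gamma).
\end{equation}
Since $p<p_\gamma$, Lemma~\ref{lem:basic}(a) allows us to assume $s\ge p$. With $q=p'$ and $\sigma=s'$ this means
\[
  2+\frac{q-2}{\gamma}<\sigma\le q.
\]
Take $j_n$ and $I_n$ from Definition~\ref{def:thick}, and write $r=2^{j_n}$ and $N=\abs{I_n}$. Proposition~\ref{prop:bourgain} for $K=K_{j_n}\cap I_n$ and Lemma~\ref{lem:transfer} yield a nonzero $B_n\in\LL(U,X)$ with
\[
  \frac{\kappa_s(B_n)}{w_p(B_n)}\ge c\,r^{\frac1q-\frac1\sigma}N^{\frac1q-\frac2{q\sigma}},
\]
where $c>0$ does not depend on $n$. The exponent of $r$ is nonpositive and $r\le(N/\theta)^{1/(\gamma-1)}$. So the right-hand side is at least a constant times $N^\beta$, where
\[
  \beta=\frac{\sigma-q}{(\gamma-1)q\sigma}+\frac{\sigma-2}{q\sigma}=\frac{\gamma(\sigma-2)-(q-2)}{(\gamma-1)q\sigma}>0.
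\]
This proves \eqref{eq:unbounded}. Now (a) follows from Lemma~\ref{lem:baire} with $J=I$, $\mathcal P=\{p\}$ and $s_m\uparrow p_\gamma$, and from Lemma~\ref{lem:basic}(a).

In (b), \eqref{eq:unbounded} holds for all $p,s\in(1,2)$ because $p_\gamma\to2$ as $\gamma\to\infty$. We conclude in the same way with $\mathcal P=\{1+1/n:n\ge2\}$ and $s_m\uparrow2$.
\end{proof}

\section{The loss in the constant}
We now show that Lemma~\ref{lem:basic}(c) is sharp for $p\in(1,\infty)\setminus\{2\}$. Fix an orthonormal system $f_1,\dots,f_d$ in $U$. For both $p<2$ and $p>2$ the control operator is built from the vertices of a cube,
\[
  c_\eps\coloneqq\sum_{i=1}^d\eps_if_i,\qquad\eps\in\{-1,1\}^d.
\]
For $p<2$ we place them within one strip, and for $p>2$ in $2^d$ different strips.

\subsection{Exponents below two}
For $2<q<\infty$ let $H\coloneqq\norm{(1+\e^{\I t})/\sqrt2}_{\Ll^q(\TT)}$. Then $H>1$, since the function has $\Ll^2$-norm one and nonconstant modulus. Put $\delta\coloneqq(1-H^{-q})/q>0$. The point of the next lemma is that its bound has no term of first order in $y$.

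\begin{lemma}\label{lem:twopoint}
For all $y\in\R$ and $x_+,x_-\in\C$,
\[
  \norm{\e^yx_++\e^{-y}x_-\e^{\I t}}_{\Ll^q(\TT)}\le H\e^{y^2/(2\delta)}\bigl(\abs{x_+}^2+\abs{x_-}^2\bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $z_\pm=\e^{\pm y}x_\pm$. By homogeneity assume $\abs{z_+}^2+\abs{z_-}^2=1$, and let $\tau=\abs{z_+}^2-\abs{z_-}^2$. The function $G(a)=\int_\TT(1+a\cos t)^{q/2}\dd t$ is convex on $[0,1]$, with $G(0)=1$ and $G(1)=H^q$. Since $2\abs{z_+z_-}=\sqrt{1-\tau^2}\le1-\tau^2/2$,
\[
  \norm{z_++z_-\e^{\I t}}_{\Ll^q}^q=G\bigl(\sqrt{1-\tau^2}\bigr)\le H^q-\frac{\tau^2}{2}(H^q-1)\le H^q\e^{-q\delta\tau^2/2}.
\]
By convexity of the exponential,
\[
  \abs{x_+}^2+\abs{x_-}^2=\e^{-2y}\abs{z_+}^2+\e^{2y}\abs{z_-}^2\ge\e^{-2y\tau}.
\]
Thus the quotient $\norm{z_++z_-\e^{\I t}}_{\Ll^q}^2/(\abs{x_+}^2+\abs{x_-}^2)$ is at most $H^2\e^{2y\tau-\delta\tau^2}\le H^2\e^{y^2/\delta}$.
\end{proof}

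On $\TT^d$ consider the characters $\chi_\eps(t)\coloneqq\prod_{i:\,\eps_i=-1}\e^{\I t_i}$.

\begin{lemma}\label{lem:cube}
Let $2<q<\infty$. If $\norm v_U\le1$, $\sum_\eps\abs{x_\eps}^2\le1$ and $J\in\LL(V,U)$, then
\begin{align}
  \norm[\Big]{\sum_\eps x_\eps\spr{c_\eps}{v}\chi_\eps}_{\Ll^q(\TT^d)}&\le2\e^{1/(2\delta)}H^d,\label{eq:cubeweak}\\
  \norm[\Big]{\sum_\eps2^{-d/2}J^*c_\eps\,\chi_\eps}_{\Ll^q(\TT^d,V)}&\ge\frac{H^d}{\sqrt{q-1}}\Bigl(\sum_{i=1}^d\norm{J^*f_i}^2\Bigr)^{1/2}.\label{eq:cubestrong}
\end{align}
\end{lemma}
\begin{proof}
Let $g_+$ and $g_-$ be functions of $t_1,\dots,t_{d-1}$. Lemma~\ref{lem:twopoint} in the variable $t_d$, followed by the triangle inequality in $\Ll^{q/2}$, gives
\[
  \norm{\e^{y_d}g_++\e^{-y_d}g_-\e^{\I t_d}}_{\Ll^q}\le H\e^{y_d^2/(2\delta)}\bigl(\norm{g_+}_{\Ll^q}^2+\norm{g_-}_{\Ll^q}^2\bigr)^{1/2}.
\]
By induction on $d$, for all $y\in\R^d$ and all scalars $x_\eps$,
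\begin{equation}\label{eq:tensor}
  \norm[\Big]{\sum_\eps\e^{y\cdot\eps}x_\eps\chi_\eps}_{\Ll^q(\TT^d)}\le H^d\e^{\abs y^2/(2\delta)}\norm x_{\ell^2}.
\end{equation}
Write $\spr{c_\eps}{v}=a\cdot\eps+\I\,b\cdot\eps$, where $a,b\in\R^d$ have Euclidean norm at most one. Since $\abs s\le\cosh s$ for real $s$, we have
\[
  x_\eps\spr{c_\eps}{v}=\tfrac12\bigl(\e^{a\cdot\eps}+\e^{-a\cdot\eps}+\e^{b\cdot\eps}+\e^{-b\cdot\eps}\bigr)\tilde x_\eps\qquad\text{with }\abs{\tilde x_\eps}\le\abs{x_\eps}.
\]
Four applications of \eqref{eq:tensor} give \eqref{eq:cubeweak}.

Using $(1-\e^{\I t})/(1+\e^{\I t})=-\I\tan(t/2)$, we find that almost everywhere
\[
  \sum_\eps2^{-d/2}J^*c_\eps\,\chi_\eps(t)=-\I\,Y(t)\prod_{l=1}^d\frac{1+\e^{\I t_l}}{\sqrt2},\qquad Y(t)\coloneqq\sum_{i=1}^d\tan(t_i/2)\,J^*f_i.
\]
So the left-hand side of \eqref{eq:cubestrong} is $H^d\norm Y_{\Ll^q(\nu)}$, where $\nu$ is the probability measure on $\TT^d$ with density proportional to $\prod_l\abs{\cos(t_l/2)}^q$. Under $\nu$ the functions $\tan(t_i/2)$ are independent and centered. By an integration by parts, their variance is
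\[
  \frac{\int_{-\pi/2}^{\pi/2}\sin^2s\,\cos^{q-2}s\dd s}{\int_{-\pi/2}^{\pi/2}\cos^qs\dd s}=\frac1{q-1}.
\]
Hence $\norm Y_{\Ll^q(\nu)}^2\ge\norm Y_{\Ll^2(\nu)}^2=(q-1)^{-1}\sum_i\norm{J^*f_i}^2$.
\end{proof}

\begin{proposition}\label{prop:below}
Let $1<p<2$, and assume that for every $n$ some $K_j$ contains a nonconstant arithmetic progression of length $n$. For every $J\in\LL(V,U)$ there is $B\in\LL(U,X)$ with
\begin{equation}\label{eq:goal}
  w_p(B)\le1,\qquad\kappa_p(BJ)\ge c(p)\Bigl(\sum_{i=1}^d\norm{J^*f_i}^2\Bigr)^{1/2},
\end{equation}
where $c(p)>0$ depends only on $p$.
\end{proposition}
\begin{proof}
Let $q=p'$. For an integer $L\ge2$, the numbers $n(\eps)=\sum_{i:\,\eps_i=-1}L^i$ are distinct and lie in $[0,2L^d]$, and $\e^{\I n(\eps)t}=\chi_\eps(Lt,\dots,L^dt)$. For continuous $g$ on $\TT^d$ we have
\[
  \int_\TT g(Lt,L^2t,\dots,L^dt)\dd t\longrightarrow\int_{\TT^d}g\qquad(L\to\infty).
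\]
Indeed, this is clear for characters. By density it holds for all $g$, uniformly on compact subsets of $\mathrm C(\TT^d)$. The integrands in \eqref{eq:cubeweak} form such a compact set, as they depend continuously on $x$ and on the projection of $v$ onto the span of the $f_i$. We can therefore fix $L$ such that \eqref{eq:cubeweak} and \eqref{eq:cubestrong} hold on $\TT$, up to a factor $2$, with $\e^{\I n(\eps)t}$ in place of $\chi_\eps$.

Choose $j$, $k_0$ and $h\ge1$ with $k_0+hn\in K_j$ for all integers $0\le n\le2L^d$. Let $c$ be the family that has the entry $c_\eps$ at the index $k_0+hn(\eps)$. As $t\mapsto ht$ preserves the measure on $\TT$,
\[
  \sup_{\norm v\le1}M_q(\spr cv)\le4\e^{1/(2\delta)}H^d,\qquad
  M_q(J^*c)\ge\frac{H^d}{2\sqrt{q-1}}\Bigl(\sum_i\norm{J^*f_i}^2\Bigr)^{1/2}.
\]
A multiple of the operator from Lemma~\ref{lem:transfer} now satisfies \eqref{eq:goal}.
\end{proof}

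\subsection{Exponents above two}
The test inputs in the following proof are of the kind used in \cite[Theorem~2.5]{JPPRS}.

\begin{proposition}\label{prop:above}
Let $2<p<\infty$ and let $\Re\Sigma$ be unbounded. Then for every $J\in\LL(V,U)$ there is $B\in\LL(U,X)$ satisfying \eqref{eq:goal}, with $c(p)>0$ depending only on $p$.
\end{proposition}
\begin{proof}
Let $q=p'$ and $1/\rho=1/2-1/p$. Infinitely many $P_j$ are nonzero. So we can choose squares $Q_\eps=Q_{j_\eps,k_\eps}$ with distinct $j_\eps$, and unit vectors $e_\eps\in E(Q_\eps)X$. Put $r_\eps=2^{j_\eps}$ and
\[
  B\coloneqq\sum_\eps r_\eps^{1/q}\spr{\,\cdot\,}{c_\eps}e_\eps.
\]

For a scalar input $u$ let $a_\eps=r_\eps^{1/q}\int_0^\infty\e^{-r_\eps t}\abs{u(t)}\dd t$. H\"older's inequality and the identity $\int_0^\infty\e^{-rt}t^{-1/2}\dd t=(\pi/r)^{1/2}$ give
\[
  a_\eps^p\le\int_0^\infty(\pi r_\eps t)^{(p-1)/2}\e^{-r_\eps t}\abs{u(t)}^p\dd t.
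\]
The $r_\eps$ are distinct powers of two, so summation yields $\norm a_{\ell^p}\le C(p)\norm u_{\Ll^p}$. For $\norm v\le1$, orthogonality and the inequalities of H\"older and Khintchine now give
\[
  \norm{\Phi_{Bv}u}_X\le\Bigl(\sum_\eps\abs{\spr{v}{c_\eps}}^2a_\eps^2\Bigr)^{1/2}
  \le\Bigl(\sum_\eps\abs{\spr{v}{c_\eps}}^\rho\Bigr)^{1/\rho}\norm a_{\ell^p}\le C'(p)\,2^{d/\rho}\norm u_{\Ll^p}.
\]
Thus $w_p(B)\le C'(p)2^{d/\rho}$.

Next choose $g_\eps\in V$ with $\norm{g_\eps}\le1$ and $\spr{Jg_\eps}{c_\eps}=\norm{J^*c_\eps}$, and put
\[
  u_\eps(t)\coloneqq r_\eps^{1/p}\,\e^{\I k_\eps r_\eps t}\,\mathbf 1_{[1/(8r_\eps),\,1/(4r_\eps))}(t)\,g_\eps.
\]
These inputs live on disjoint intervals and have norm at most one. For $z\in Q_\eps$ and $0\le t\le1/(4r_\eps)$, we have $\Re\e^{-t(z-\I k_\eps r_\eps)}\ge\e^{-1/2}\cos(1/4)\ge1/2$. Hence
\[
  \norm{\Phi_{BJ}u_\eps}_X\ge\Re\spr{\Phi_{BJ}u_\eps}{e_\eps}\ge\tfrac1{16}\norm{J^*c_\eps}.
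\]
Every sum $\sum_\eps\pm u_\eps$ has $\Ll^p$-norm at most $2^{d/p}$. Averaging over the signs, we obtain
\[
  2^{2d/p}\kappa_p(BJ)^2\ge\sum_\eps\norm{\Phi_{BJ}u_\eps}_X^2\ge\frac1{256}\sum_\eps\norm{J^*c_\eps}^2=\frac{2^d}{256}\sum_{i=1}^d\norm{J^*f_i}^2.
\]
So $\kappa_p(BJ)\ge\frac1{16}2^{d/\rho}(\sum_i\norm{J^*f_i}^2)^{1/2}$. It remains to divide $B$ by $C'(p)2^{d/\rho}$.
\end{proof}

\subsection{Sharp dependence on the number of inputs}
\begin{theorem}\label{thm:HS}
Assume one of the following:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $1<p<2$, and arbitrarily long nonconstant arithmetic progressions occur in the sets $K_j$. This holds in particular if $\Sigma$ is $1$-thick.
\item $2<p<\infty$, and $\Re\Sigma$ is unbounded.
\end{enumerate}
Then there is $c(p)>0$, depending only on $p$, such that for every $J\in\LL(V,U)$
\[
  c(p)\norm J_\HS\le\sup_{w_p(B)\le1}\kappa_p(BJ)\le2\norm J_\HS,
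\]
where $B$ may range over $\LL(U,X)$ or over $\LL(U,X_{-1})$. In particular, if $\dim U=d$, then
\[
  c(p)\sqrt d\le\sup_{w_p(B)\le1}\kappa_p(B)\le2\sqrt d.
\]
Moreover, $BJ$ is $p$-admissible for all weakly $p$-admissible $B\in\LL(U,X_{-1})$ if and only if $J$ is Hilbert--Schmidt.
\end{theorem}
\begin{proof}
By Szemer\'edi's theorem \cite{Sz}, a subset of density at least $\theta$ in a sufficiently long interval contains a progression of any prescribed length. This justifies the second sentence of (a). The upper bound is Lemma~\ref{lem:basic}(c). The lower bound follows from Propositions~\ref{prop:below} and~\ref{prop:above} by taking the supremum over $f_1,\dots,f_d$. The last assertion follows from these bounds and Lemma~\ref{lem:baire} with $\mathcal P=\{p\}$ and $s_m=p$.
\end{proof}

\begin{corollary}\label{cor:valid}
Let $2<p<\infty$ and $\dim U=\infty$. Every weakly $p$-admissible $B\in\LL(U,X_{-1})$ is $p$-admissible if and only if $\Re\Sigma$ is bounded, that is, if and only if $T$ extends to a group.
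\end{corollary}
\begin{proof}
If $\Re\Sigma$ is bounded, only finitely many $P_j$ are nonzero, and we apply Lemma~\ref{lem:strip}(a) with $s=p$. Otherwise, apply Theorem~\ref{thm:HS} with $J=I$.
\end{proof}

\begin{remark}
Testing on a fixed number $k$ of directions at a time does not help. By Lemma~\ref{lem:basic}(c), the restriction of $B$ to any $k$-dimensional subspace has admissibility constant at most $2\sqrt k\,w_p(B)$. So all our counterexamples pass this stronger test as well. Under the assumptions of Theorem~\ref{thm:HS}, it still loses a factor of at least $\frac12c(p)\sqrt{d/k}$ in the worst case with $d$ inputs.
\end{remark}

\section{Examples}
\subsection{Generators with discrete spectrum}
\begin{example}[Heat equation]
For the Dirichlet Laplacian on $[0,1]$ we have $\Sigma=\{\pi^2n^2:n\ge1\}$. For every $p\in(2,\infty)$, Corollary~\ref{cor:valid} gives a control operator on $\ell^2$ that is weakly $p$-admissible but not $p$-admissible, and with $d$ inputs the worst loss is of order $\sqrt d$. The same holds for every unbounded self-adjoint $A$ satisfying \eqref{eq:standing}. By Theorem~\ref{thm:upper}(a) only the endpoint is lost here. This is, however, the case in which \cite[Remark~5.3]{PS} proposes to use the scalar test.
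\end{example}

\begin{example}[Linearized KdV--Burgers equation]
Let $A=\partial_\xi^2-\partial_\xi^3-I$ on $\Ll^2(\TT)$. Then $\Sigma=\{1+n^2-\I n^3:n\in\Z\}$, so $\abs{\Im z}\le(\Re z)^{3/2}$ on $\Sigma$.

For $r=2^j$ there are $(\sqrt2-1+o(1))\sqrt r$ positive integers $n$ with $r\le1+n^2<2r$. For these, $(n+1)^3-n^3\ge r$, so the corresponding points lie in distinct squares $Q_{j,k}$, and $\abs k\le\sqrt{8r}+1$. Hence $\Sigma$ is $\frac32$-thick. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, for $1<p<2$, $1\le s<\infty$ and $U=\ell^2$,
\[
  \text{weak $p$-admissibility implies $s$-admissibility}\iff s\ge p_{3/2}=\frac{4p-2}{p+1}.
\]
For instance, $p=4/3$ gives $10/7$. For this one generator, Theorem~\ref{thm:HS} gives the loss $\sqrt d$ at every $p\in(1,\infty)\setminus\{2\}$.
\end{example}

\begin{example}[Damped transport]
For $A=\partial_\xi-I$ on $\Ll^2(\TT)$ we have $\Sigma=1+\I\Z$ and $K_0=\Z$. So $\Sigma$ is $\gamma$-thick for every $\gamma$. Theorems~\ref{thm:lower}(b) and~\ref{thm:upper}(a) give a control operator on $\ell^2$ that is weakly $p$-admissible for every $p\in(1,\infty)$, but $p$-admissible exactly for $p\ge2$.
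\end{example}

\begin{example}[Spectra close to a sector]\label{ex:sector}
Let $\psi\colon[1,\infty)\to[0,\infty)$ satisfy $\psi(x)/x\to\infty$, however slowly. Let $-A$ be diagonal with the simple eigenvalues
\[
  2^j(1+\I k),\qquad j\ge0,\quad0\le k\le2^{-j}\psi(2^j).
\]
Then $A$ has compact resolvent, $\abs{\Im z}\le\psi(\Re z)$ on $\Sigma$, and $\Sigma$ is $1$-thick. By Theorem~\ref{thm:HS}, the scalar test fails for $U=\ell^2$ at every $p\in(1,2)$, and it loses the full factor $\sqrt d$ with $d$ inputs.
\end{example}

\subsection{Differential operators on the full space}
For constant coefficients on $\R^n$, the growth condition and the thickness condition always match.

\begin{proposition}
Let $A$ be the Fourier multiplier on $\Ll^2(\R^n)$ whose symbol is a polynomial $P$ with $\Re P\le-1$ on $\R^n$. Let $\gamma\in[1,\infty]$ be the infimum of all $\beta\ge1$ for which $\abs{\Im P}/\abs{\Re P}^\beta$ is bounded on $\R^n$, and put $p_\infty\coloneqq2$. Let $1<p<2$, $p\le s<\infty$ and $U=\ell^2$. Then weak $p$-admissibility implies $s$-admissibility if and only if $s\ge p_\gamma$.
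\end{proposition}
\begin{proof}
The set $\Sigma$ is the closure of $-P(\R^n)$, hence semi-algebraic. If $\Im\Sigma$ is bounded, then $\gamma=1$ and Theorem~\ref{thm:upper}(b) applies. Otherwise
\[
  \varphi(y)\coloneqq\min\{\Re z:z\in\Sigma,\ \abs{\Im z}=y\}\ge1
\]
is defined for all large $y$ and is semi-algebraic. A positive semi-algebraic function is asymptotic to a power \cite[Appendix~A.2]{Hor}, so $\varphi(y)=by^a(1+o(1))$ with $b>0$ and $a\ge0$.

If $a\ge1$, then $\Sigma$ lies in a sector, $\gamma=1$, and Theorem~\ref{thm:upper}(b) applies again. If $0<a<1$, then $\gamma=1/a$ and $\abs{\Im z}\le C(\Re z)^\gamma$ on $\Sigma$. If $a=0$, then $\gamma=\infty$. In the last two cases Theorem~\ref{thm:upper} shows that $s\ge p_\gamma$ is sufficient, and it remains to check thickness.

Let $a<1$ and let $Y$ be large. For each $y\in[Y,2Y]$, one of the points $\varphi(y)\pm\I y$ belongs to $\Sigma$. These points lie in at most three dyadic strips, of widths $r=2^j$ comparable to $Y^a$. One choice of strip and sign accounts for a set of $y$ of measure at least $Y/6$. The corresponding $K_j$ has at least $Y/(6r)$ elements $k$ with $\abs k\le2Y/r+1$. Now $Y/r\to\infty$. If $a>0$, then $Y/r$ is comparable to $r^{1/a-1}$, so $\Sigma$ is $(1/a)$-thick. If $a=0$, then $r$ stays bounded, so $\Sigma$ is $\beta$-thick for every $\beta$. Theorem~\ref{thm:lower} completes the proof.
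\end{proof}

For $1<p<2$ our lower bounds need a spectrum that is thick or at least contains long progressions of squares. We do not determine the loss for sparser spectra, such as that of the Schr\"odinger equation on the circle.

\begin{thebibliography}{99}\small
\bibitem{Beckner} W.~Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.} 102 (1975), 159--182.
\bibitem{Bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20 (1970), 335--402.
\bibitem{Bourgain} J.~Bourgain. Bounded orthogonal systems and the $\Lambda(p)$-set problem. \emph{Acta Math.} 162 (1989), 227--245.
\bibitem{HK} B.\,H.~Haak and P.\,C.~Kunstmann. Weighted admissibility and wellposedness of linear systems in Banach spaces. \emph{SIAM J. Control Optim.} 45 (2007), 2094--2118.
\bibitem{HW} S.~Hansen and G.~Weiss. The operator Carleson measure criterion for admissibility of control operators for diagonal semigroups on $l^2$. \emph{Systems Control Lett.} 16 (1991), 219--227.
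\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators II}. Springer, 1983.
\bibitem{JPP02} B.~Jacob, J.\,R.~Partington and S.~Pott. Admissible and weakly admissible observation operators for the right shift semigroup. \emph{Proc. Edinb. Math. Soc.} 45 (2002), 353--362.
\bibitem{JPP13} B.~Jacob, J.\,R.~Partington and S.~Pott. On Laplace--Carleson embedding theorems. \emph{J. Funct. Anal.} 264 (2013), 783--814.
\bibitem{JPP14} B.~Jacob, J.\,R.~Partington and S.~Pott. Applications of Laplace--Carleson embeddings to admissibility and controllability. \emph{SIAM J. Control Optim.} 52 (2014), 1299--1313.
\bibitem{JPPRS} B.~Jacob, J.\,R.~Partington, S.~Pott, E.~Rydhe and F.\,L.~Schwenninger. Laplace--Carleson embeddings and infinity-norm admissibility. arXiv:2109.11465.
\bibitem{NPTV} F.~Nazarov, G.~Pisier, S.~Treil and A.~Volberg. Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. \emph{J. Reine Angew. Math.} 542 (2002), 147--171.
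\bibitem{NTV} F.~Nazarov, S.~Treil and A.~Volberg. Counterexample to an infinite-dimensional Carleson embedding theorem. \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 325 (1997), 383--388.
\bibitem{Pel} A.~Pe\l czy\'nski. A characterization of Hilbert--Schmidt operators. \emph{Studia Math.} 28 (1967), 355--360.
\bibitem{PS} P.~Preu\ss ler and F.\,L.~Schwenninger. On checking $\Ll^p$-admissibility for parabolic control systems. arXiv:2404.06250.
\bibitem{Sz} E.~Szemer\'edi. On sets of integers containing no $k$ elements in arithmetic progression. \emph{Acta Arith.} 27 (1975), 199--245.
\bibitem{Triebel} H.~Triebel. \emph{Interpolation Theory, Function Spaces, Differential Operators}. North-Holland, 1978.
\bibitem{Weiss} G.~Weiss. Two conjectures on the admissibility of control operators. In: \emph{Estimation and Control of Distributed Parameter Systems}. Birkh\"auser, 1991, 367--378.
\bibitem{ZJS} H.~Zwart, B.~Jacob and O.~Staffans. Weak admissibility does not imply admissibility for analytic semigroups. \emph{Systems Control Lett.} 48 (2003), 341--350.
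\end{thebibliography}
\end{document}
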